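# A SHORT PROOF OF THE BISECTION PROJECTION GUARANTEE OVER GENERAL SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bisection Projection repairs an infeasible neural network (NN) prediction by bisecting towards $m$ interior points (IPs) and keeping the closest feasible result. Its main theorem gives feasibility, a run-time bound, and an optimality bound in terms of the *eccentricity* of the IPs. The original proof tracks which IP wins after finitely many steps and which wins in the limit. This requires four cases and leaves an extra error term. We replace the argument with one chain of inequalities along the segment from the prediction to its nearest IP. The extra term disappears for every $m$ and every number of steps. The statement also needs a correction: the original proof treats certain points as members of the boundary set on which eccentricity is measured, although the printed definition of that set can omit them. We show that the literal bound is false for this reason, even on a box. Our proof covers every case in which those memberships hold, and it covers all compact sets once the boundary set is corrected.

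## 1 INTRODUCTION

An NN trained to solve a constrained optimization problem may return a point that is close to optimal but infeasible. *Bisection Projection* (BP) (Ano; LC25) restores feasibility using only a few IPs and a membership test. Its central guarantee, Theorem 2 of (Ano), bounds the distance from the repaired point to the optimum by the prediction error, the eccentricity of the IPs, and the error from stopping after $K$ steps.

The proof in (Ano) passes through the point that BP would return after infinitely many steps. With several IPs, that point can be far from the $K$-step output, because the two may come from different IPs. We avoid this point altogether. The output is at least as close to the prediction as any one of the $m$ candidates, so a single candidate suffices for the analysis. Our contributions are the following.

▷ In Sec. 4, we identify the two memberships that the original proof assumes, and we give a local boundary set for which no assumption is needed.

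▷ In Sec. 5, we establish the guarantee with the original constants and without the extra error term. The complete proof, in Appendix A.1, uses only the halving of a segment and the triangle inequality.

▷ In Sec. 6, we show that the printed bound can fail if either membership is missing, and that the constants multiplying the prediction error and the eccentricity are optimal.

## 2 RELATED WORK

**Radial and homeomorphic projection.** Scaling towards an IP underlies gauge mappings (TZ22) and RAYEN (THH23) for convex sets, as well as the later soft-radial projection (SK26). Homeomorphic Projection (LCL24) bisects in the coordinates of a learned map and bounds the optimality loss on ball-homeomorphic sets.

**Bisection Projection.** The algorithm, the eccentricity, and the form of the bound are due to (Ano). All numbering and all our comments on the statement refer to that manuscript. A paper with the same title appeared as (LC25). We have consulted only its abstract, and its statement and proof may differ. Zhu, Xu, and Sun (ZXS26) combine the bisection with certified IPs for power dispatch. We know of no other proof of the guarantee for several IPs.

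**Ingredients.** For one IP, eccentricity is the width of the thinnest enclosing annulus centered at that IP, a familiar quantity in the study of roundness (SJ94). The nested-interval argument is classical. Writing the projection distance as a difference of two collinear lengths comes from (Ano, Eq. (27)), and for $m=1$ our estimate is essentially the one given there. Our change is to apply it only at the IP nearest to the prediction, and to compare candidates at step $K$. Table 1 lists what this removes.

Table 1: The two proofs of the optimality bound.

| | (Ano), Appendices E.1 and E.6 | Appendix A.1 below |
|---|---|---|
| Preliminary bound on the limit output | one IP, then $m$ IPs | not needed |
| Segments analyzed | $m$ | one |
| Matching the finite-step and limit winners | four cases | not needed |
| Auxiliary constants | $\delta_g,\ \epsilon_g,\ C_3$ | none |
| Range with no extra error term | $m=1$ or $K\ge\log_2 C_3$ | all $m$ and $K$ |

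## 3 SETTING AND OPEN ISSUE

Consider the problem $\min\{f(x,\theta): x\in\mathcal C_\theta\}$. The guarantee concerns one input $\theta$ at a time, so we fix $\theta$ and drop it from the notation. Let $x^*\in\mathcal C$ be an optimal solution and $\tilde x$ the NN prediction.

**Assumption 1.** The set $\mathcal C\subset\mathbb R^n$ is compact, with diameter $D$. The prediction satisfies $\tilde x\notin\mathcal C$ and $\|\tilde x-x^*\|\le\epsilon$. A set $X$ of $m\ge1$ interior points of $\mathcal C$ is given.

Here $\epsilon$ is the $\epsilon_{\rm pre}$ of (Ano). In Theorem 2 of that paper, $X$ is supplied by a second network, which is assumed to output IPs. Conditions for that assumption are the subject of its Theorem 1, which we neither use nor revisit.

We write $\mathcal B$ for the closed ball of radius $\epsilon$ about $x^*$, and $[u,v]$ for the segment from $u$ to $v$. One membership test for $\mathcal C$ costs $G$ operations, where $G\ge n$ accounts for reading the point.

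**Open issue.** The original bound contains a term $\epsilon_g$, the distance between the limits of two different bisections. For $m>1$, it is shown to vanish only beyond a threshold $K\ge\log_2C_3$, which grows without bound as two candidates approach a tie. We ask whether this term, and the case analysis behind it, are needed.

## 4 THE BISECTION PROJECTION FRAMEWORK

### 4.1 Bisection with Interior Points

**Algorithm 1** (Ano). Input: $\tilde x$, $X$, and $K\ge1$.

1. For each $a\in X$, start with $\ell=a$ and $u=\tilde x$.
2. Repeat $K$ times: if the midpoint of $[\ell,u]$ is in $\mathcal C$, it replaces $\ell$; otherwise it replaces $u$. Call the final $\ell$ the candidate $\ell_a$.
3. Return a candidate $\hat x^K$ nearest to $\tilde x$.

Throughout, $\ell\in\mathcal C$ and $u\notin\mathcal C$. If step 2 ran forever, the nested segments would therefore shrink to a point of $\partial\mathcal C\cap[a,\tilde x]$, denoted by $\mathrm{BP}(\tilde x,a)$. Among these $m$ limits, $\mathrm{BP}(\tilde x,X)$ denotes one nearest to $\tilde x$. The same notation applies to any infeasible point.

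### 4.2 Eccentricity and Its Boundary Set

**Definition 4.1** (Eccentricity (Ano))**.** Let $d(y)=\min_{a\in X}\|y-a\|$. For a non-empty set $\Gamma\subseteq\partial\mathcal C$,

$$\mathcal E(X,\Gamma)=\sup_{\Gamma}d-\inf_{\Gamma}d .$$

We use supremum and infimum because the sets below need not be closed. The set printed in (Ano, Prop. 4.1) is

$$\Gamma_0=\{\mathrm{BP}(y,X): y\in\mathcal B\setminus\mathcal C\},$$

and the bound printed in (Ano, Theorem 2) is

$$\|\hat x^K-x^*\|\le 2\epsilon+\mathcal E(X,\Gamma_0)+2^{-K}(\epsilon+D)+\epsilon_g .\tag{1}$$

In its Eqs. (30) and (34), the original proof bounds a distance at $x^*$ by a maximum over $\Gamma_0$, and the distances at all $m$ limits by a minimum over $\Gamma_0$. It thus assumes

$$\text{(M1)}\quad x^*\in\Gamma_0,\qquad\qquad \text{(M2)}\quad \mathrm{BP}(\tilde x,a)\in\Gamma_0\ \text{ for all }a\in X.$$

Neither follows from the definition of $\Gamma_0$. We need only weaker forms of them.

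**Definition 4.2** (Admissible set)**.** A set $\Gamma\subseteq\partial\mathcal C$ is *admissible* if $\operatorname{dist}(\tilde x,\Gamma)\le\epsilon$ and $\Gamma$ contains $\mathrm{BP}(\tilde x,a)$ for some IP $a$ nearest to $\tilde x$.

There are two immediate instances.

- The printed set $\Gamma_0$ is admissible whenever (M1) and (M2) hold.
- The corrected local set
$$\Gamma_+=(\partial\mathcal C\cap\mathcal B)\ \cup\ \{\mathrm{BP}(y,a): y\in\mathcal B\setminus\mathcal C,\ a\in X\}$$
is always admissible, and hence so is $\partial\mathcal C$. Indeed, $\Gamma_+$ contains every $\mathrm{BP}(\tilde x,a)$. Also, $[x^*,\tilde x]$ joins a feasible point to an infeasible one, so it contains a boundary point $z$. This point lies in $\mathcal B$ and within $\epsilon$ of $\tilde x$.

For a given prediction, adding just two points to $\Gamma_0$ makes it admissible: the point $z$ and the limit from a nearest IP.

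## 5 PERFORMANCE ANALYSIS

### 5.1 Optimality and Run-time Complexity

**Theorem 1.** *Under Assumption 1, for every $K\ge1$, Algorithm 1 has the following properties.*

*(i) Its output is feasible: $\hat x^K\in\mathcal C$.*

*(ii) For every admissible $\Gamma$,*

$$\|\hat x^K-x^*\|\le 2\epsilon+\mathcal E(X,\Gamma)+2^{-K}(\epsilon+D).\tag{2}$$

*In particular, (2) always holds for $\Gamma_+$ and $\partial\mathcal C$, and it holds for $\Gamma_0$ under (M1) and (M2).*

*(iii) It uses $\mathcal O(mKG)$ operations.*

The proof is in Appendix A.1. The idea is that, on the way from $\tilde x$ to its nearest IP, the distance traveled is at most the decrease in $d$. The function $d$ starts at no more than $\epsilon+\sup_\Gamma d$, and at the bisection limit it is still at least $\inf_\Gamma d$. The limit is therefore within $\epsilon+\mathcal E(X,\Gamma)$ of $\tilde x$.

### 5.2 Discussions

**Strength of the statement.** Since $\epsilon_g\ge0$, (2) implies (1) whenever $\Gamma_0$ is admissible. Letting $K\to\infty$ in the chain (3) of Appendix A.1 also gives $\|\tilde x-\mathrm{BP}(\tilde x,X)\|\le\epsilon+\mathcal E(X,\Gamma)$. Thus the corrected form of (Ano, Prop. 4.1), on which the original proof rests, becomes a consequence.

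**One bisection suffices.** The proof uses only the candidate from a nearest IP. Finding that IP and bisecting towards it alone gives (i) and (ii) in $\mathcal O(mn+KG)$ operations. The other bisections can improve the output on a particular instance, but the guarantee does not depend on them.

**Convex sets.** In the usual setting of radial projection, the printed set needs no correction.

**Proposition 5.1.** *If $\mathcal C$ is convex and $m=1$, then $\Gamma_0$ is admissible.*

The proof is in Appendix A.2. Theorem 1 does not use this proposition.

## 6 EXAMPLES

Each example has a single input $\theta$ and a constant IP predictor, and its constraint set is the closure of its interior. All hypotheses of (Ano, Theorem 2) therefore hold.

### 6.1 Necessity of the Correction

**Example 1: without (M1).** Take

$$\mathcal C=[-1,1]\cup[5,6],\qquad f(x)=(x-4)^2,\qquad X=\{0\},\qquad \tilde x=4,\qquad\epsilon=1.$$

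Then $x^*=5$, $D=7$, and $\mathcal B\setminus\mathcal C=[4,5)$. For every $y\in[4,5)$, the segment $[0,y]$ meets $\partial\mathcal C$ only at $1$. Hence $\Gamma_0=\{1\}$, its eccentricity is zero, and (M2) holds. Since $m=1$, we also have $\epsilon_g=0$.

The output is at most $1$, so the left side of (1) is at least $4$. The right side is $2+8\cdot2^{-K}$, which is at most $3$ for $K\ge3$.

**Example 2: without (M2).** Take

$$\mathcal C=[-2000,2000]^2\times[-2000,0],\qquad \tilde x=(0,0,1),\qquad f(x)=\|x-(0,0,1)\|^2,\qquad\epsilon=1,$$

so that $x^*=0$. Let $X$ consist of $a=(0,100,-1)$ and $b=(1000,0,-99)$.

A point $y\in\mathcal B$ is infeasible exactly when $y_3>0$. The segment from such a point to $c\in X$ meets the boundary only at

$$\mathrm{BP}(y,c)=y+\frac{y_3}{y_3-c_3}(c-y).$$

Since $\|b-y\|\le1006$, $\|a-y\|\ge99$, and $0<y_3\le1$,

$$\|y-\mathrm{BP}(y,b)\|\le\tfrac{1006}{99}\,y_3<\tfrac{99}{2}\,y_3\le\|y-\mathrm{BP}(y,a)\|.$$

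Thus $b$ always wins. As $y_3/(y_3+99)\le1/100$, every $q\in\Gamma_0\cup\{x^*\}$ has $|q_1|\le11$, $|q_2|\le1$, and $q_3=0$. It follows that $d(q)=\|q-a\|\in[99,102]$. The eccentricity is therefore at most $3$, even if $x^*$ is added to $\Gamma_0$.

For large $K$, the output comes from $b$ and $\epsilon_g=0$. The output tends to $\mathrm{BP}(\tilde x,b)=(10,0,0)$. So the left side of (1) tends to $10$, while the right side tends to at most $5$.

### 6.2 Sharpness of the Constants

**The coefficient of $\epsilon$.** For $0<\eta<1$, take $\mathcal C=[-2,0]\cup[2-\eta,4-\eta]$, $f(x)=x^2$, $X=\{-1,3-\eta\}$, and $\tilde x=\epsilon=1$. Then $x^*=0$, and $d=1$ on all of $\partial\mathcal C$, so the eccentricity is zero. The output tends to $2-\eta$. Hence the factor $2$ in (2) cannot be lowered.

**The coefficient of $\mathcal E$.** In Example 1, take instead $0<\epsilon<1$ and $\tilde x=5-\epsilon$. Then $\Gamma_+=\{1,5\}$ has eccentricity $4$, and $\|\hat x^K-x^*\|\ge4$. Letting $\epsilon\to0$ and $K\to\infty$ shows that the factor $1$ cannot be lowered.

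## 7 CONCLUSION AND LIMITATION

The BP guarantee follows from one estimate along one segment, with no case analysis and no threshold on $K$. There are two limitations. (i) We do not prove (1) for the printed set $\Gamma_0$ in all cases, because Sec. 6.1 refutes it. We prove it under the memberships assumed in the original proof, and unconditionally with $\Gamma_+$ in place of $\Gamma_0$. (ii) The eccentricity on $\Gamma_+$ can exceed that on $\Gamma_0$, so estimates for the latter do not automatically carry over.

## APPENDIX A: PROOFS FOR MAIN RESULTS

### A.1 Proof for Theorem 1

*Proof.* Each $\ell$ starts in $\mathcal C$ and is replaced only by points of $\mathcal C$, which gives (i). The algorithm makes $mK$ membership tests and $\mathcal O(mKn)$ other operations, which gives (iii).

For (ii), let $a$ be an IP nearest to $\tilde x$ with $p=\mathrm{BP}(\tilde x,a)\in\Gamma$. Then

$$
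\begin{aligned}
\|\hat x^K-\tilde x\|
&\overset{(a)}{\le}\|\ell_a-\tilde x\|\\
&\overset{(b)}{\le}\|p-\tilde x\|+2^{-K}(\epsilon+D)\\
&\overset{(c)}{\le}d(\tilde x)-d(p)+2^{-K}(\epsilon+D)\\
&\overset{(d)}{\le}\epsilon+\mathcal E(X,\Gamma)+2^{-K}(\epsilon+D).
\end{aligned}\tag{3}
$$

- (a) The output is a candidate nearest to $\tilde x$.
- (b) Both $\ell_a$ and $p$ lie in the segment left after $K$ halvings of $[a,\tilde x]$, and $\|\tilde x-a\|\le\|\tilde x-x^*\|+\|x^*-a\|\le\epsilon+D$.
- (c) Since $p\in[a,\tilde x]$, we have $\|p-\tilde x\|=\|\tilde x-a\|-\|p-a\|$. Here $\|\tilde x-a\|=d(\tilde x)$ and $\|p-a\|\ge d(p)$.
- (d) The triangle inequality gives $d(\tilde x)\le\operatorname{dist}(\tilde x,\Gamma)+\sup_\Gamma d\le\epsilon+\sup_\Gamma d$, and $p\in\Gamma$ gives $d(p)\ge\inf_\Gamma d$.

Adding $\|\tilde x-x^*\|\le\epsilon$ to (3) proves (2). □

### A.2 Proof for Proposition 5.1

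*Proof.* Let $X=\{a\}$. Then $\mathrm{BP}(\tilde x,a)\in\Gamma_0$ by definition, so it remains to bound $\operatorname{dist}(\tilde x,\Gamma_0)$.

Let $z$ be the point of $\mathcal C\cap[x^*,\tilde x]$ nearest to $\tilde x$. Choose points $y_j\in[z,\tilde x]\setminus\{z\}$ tending to $z$. They lie in $\mathcal B\setminus\mathcal C$, so $q_j=\mathrm{BP}(y_j,a)\in\Gamma_0$. Since $q_j\in\partial\mathcal C\cap[a,y_j]$, a subsequence converges to a point of $\partial\mathcal C\cap[a,z]$.

For a convex set, the segment from an interior point to any point of the set lies in the interior, except possibly for that last point (Roc70, Theorem 6.1). The limit must therefore be $z$. Hence $\operatorname{dist}(\tilde x,\Gamma_0)\le\|\tilde x-z\|\le\epsilon$. □
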